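# Marginal Reputation with Persistent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-run player privately observes a state before acting. Her short-run opponents see signals of her past actions and never see past states. Luo and Wolitzky (2025) prove a commitment payoff theorem for this setting when the state has no persistence. I prove one for finite Markov states that forget their initial value, allowing commitment types to condition on the public history. If actions are identified, a patient player secures the commitment payoff of any commitment type that is statistically distinguishable from the others and *dynamically confound-defeating*. Without persistence, this property is strictly weaker than Luo and Wolitzky's. With persistence, their property no longer suffices, even in supermodular games. In signaling games with additively separable, strictly submodular costs and an irreducible aperiodic state, the dynamic property holds for all pure monotone strategies. It holds for mixed monotone strategies if the chain is also stochastically monotone. For these games with observed actions and a single pure, monotone, separating commitment type, I also find the order of magnitude of patience needed, in the worst case, as the state slows down.

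**Keywords.** Reputation, Markov states, confound-defeating, optimal transport, signaling, dynamic persuasion.

**JEL Codes.** C73, D83

## 1 Introduction

The circumstances in which a player wants to be known to act are rarely drawn afresh each period. A seller's quality, an adviser's information, and the tension along a border all persist. This paper asks whether a long-run player can build a reputation for responding to such a state when her record shows only what she did.

Luo and Wolitzky (2025, henceforth LW) answer this question for states without persistence. Imitating a commitment type teaches opponents the distribution of the long-run player's actions. LW call a strategy *confound-defeating* if it is the uniquely most profitable way to generate that distribution. A rational player who generated it in another way would gain by rearranging her actions across states for one period. Her continuation payoff would not change, because nobody could detect the rearrangement. Opponents who learn the distribution therefore learn the strategy.

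Persistence breaks this argument. Rearranging today's actions changes the correlation between the public record and tomorrow's state, so it changes the continuation payoff. The conclusion can fail as well. Section 2.2 gives a strictly supermodular game with a monotone Stackelberg type in which a patient player does not secure her commitment payoff.

The main result, Theorem 1, is a commitment payoff theorem for Markov states. It maintains two assumptions: the public signal identifies the long-run player's action, and the state forgets its initial value. Every irreducible aperiodic chain satisfies the second. Call a commitment strategy *dynamically confound-defeating* if, over long horizons, any substantially different way of producing the same public signal process earns substantially less than the commitment strategy does against the responses that this alternative provokes. A patient player secures the commitment payoff of any such type, provided that it can be distinguished from each other commitment type. Without persistence, the theorem yields LW's Theorem 1 under a strictly weaker hypothesis.

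The proof replaces the one-period deviation by a system of prices. In any equilibrium, continuation values can be summarized by a price attached to each public history, bounded uniformly in the discount factor. Over a block of periods, and up to a bounded error, the rational type earns the sum of the prices that she generates, and no type earns more. Her equilibrium payoff is also at least the discounted value of the prices that the commitment type generates. Because prices are public and bounded, learning about public signals is enough to compare the two types' payoffs.

Proposition 4 gives primitive conditions for the dynamic property. They cover the pure Stackelberg strategies in the supermodular versions of LW's trust and deterrence games, when the state is retained with any probability below one and is otherwise redrawn. They cover pure monotone strategies in separable, strictly supermodular signaling games for every irreducible aperiodic chain. If the chain is stochastically monotone, they also cover mixed and history-dependent strategies with a fixed monotone support. In a two-state example, this gives a reputational foundation for approximately optimal dynamic persuasion.

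Theorem 2 lets persistence grow with patience. It assumes an exogenous state, observed actions, a separability condition on payoffs, and a single pure, separating commitment type with prior probability $\mu^*$. If the state has an opportunity to move with probability $\kappa$ per period, the relevant quantity is
$$\chi=\frac{(1-\delta)\,(1+\log(1/\mu^*))}{\kappa}.$$
The loss relative to the commitment payoff with a known state is $O(\kappa+\sqrt\chi)$. In one such game, almost all of that payoff is lost in every equilibrium when $\chi$ is large, provided $\kappa\le1/2$ and $\mu^*\le1/4$.

**Related Literature.** The closest paper is LW, from which I take the stage game, the notions of confounding, and the link to cyclical monotonicity (Rochet, 1987; see also Lin and Liu, 2024). LW sharpen the bounds of Fudenberg and Levine (1992) and Gossner (2011), and I also use Gossner's entropy estimate. Pei (2020) studies a perfectly persistent state, where reputation effects can fail. Theorem 2 concerns the range between his model and LW's. I recall an online manuscript by Mathewson (2026), prompted by a question of Luo's, that approaches Markov states by applying the static transport condition to pairs of consecutive states. I have not been able to consult it and do not use it.

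Renault, Solan, and Vieille (2013), Escobar and Toikka (2013), and Jain (2026) discipline reports about an unobserved Markov state through their statistical properties. They study which payoffs some equilibrium attains, without commitment types, whereas the lower bounds here hold in all equilibria. The prices combine two standard tools. One is the boundedness of relative values in ergodic dynamic programming, used in dynamic games by Hörner, Takahashi, and Vieille (2015). The other is the $c$-transform of optimal transport (Santambrogio, 2015).

**Organization.** Section 2 gives two examples, and Section 3 the model. Section 4 proves the main theorem. Section 5 gives primitive conditions and applications. Section 6 treats slowly changing states. Section 7 concludes, and the appendix contains the remaining proofs.

## 2 Motivating Examples

In both examples the long-run player's actions are observed and there is one commitment type, with prior probability $\mu^*>0$. Write $\underline U_1(\delta)$ for the infimum of the rational type's Nash equilibrium payoffs.

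### 2.1 Persuasion about a Persistent State

A sender observes $x_t\in\{0,1\}$, where $\Pr(x_t=1\mid x_{t-1})=\lambda x_{t-1}+(1-\lambda)\pi$ and $\lambda\in[0,1)$. She sends a message $a_{1,t}\in\{0,1\}$, after which a receiver accepts or rejects. Rejection gives the receiver $0$ and acceptance gives him $x_t-\ell$, where $0<\pi<\ell<1$. The sender gets $1$ from acceptance, and pays $k>0$ if she sends message $1$ in state $0$.

In period $t$, acceptance has probability at most $\Pr(x_t=1)/\ell$. So no commitment strategy gives a long-run payoff above $\pi/\ell$, the static value of Kamenica and Gentzkow (2011).

Fix $\ell'\in(\ell,1)$ and put $q_t=\lambda\ell' a_{1,t-1}+(1-\lambda)\pi$, with $a_{1,-1}=0$. The commitment type always sends message $1$ in state $1$. In state $0$ she sends it with probability
$$\frac{q_t(1-\ell')}{(1-q_t)\,\ell'}.$$
This is a version of the greedy disclosure rule of Ely (2017) and Renault, Solan, and Vieille (2017).

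**Proposition 1.** *For all $\lambda\in[0,1)$ and $k>0$,*
$$\liminf_{\delta\to1}\underline U_1(\delta)\ \ge\ (1-k)\frac{\pi}{\ell'}+k\pi .$$

When $k$ is small and $\ell'$ is near $\ell$, every equilibrium gives a patient sender nearly her best dynamic commitment payoff.

### 2.2 An Inverted Language

Let the state and both players' actions lie in $\{-1,1\}$. The state is a stationary symmetric Markov chain with $\mathbb E[x_t\mid x_{t-1}]=\lambda x_{t-1}$, where $\lambda\in[0,1)$. The players move simultaneously, with payoffs
$$u_1=k\,xa_1+xa_2,\qquad u_2=xa_2,\qquad k\in(0,1).$$
The commitment type plays $a_1=x$. If this is known, player 2 copies her last action, and she earns $k+\lambda$ per period. No commitment does better. The payoff $u_1$ is strictly supermodular in $(x,a_1)$ and the strategy is monotone, so it is confound-defeating in LW's sense.

**Proposition 2.**

1. *If $\lambda<k$, then $\liminf_{\delta\to1}\underline U_1(\delta)\ge\lambda+k$.*
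2. *If $\lambda>k$, $\mu^*<1/2$, and $\delta\ge k/\lambda$, some Nash equilibrium gives the rational type $\delta\lambda-k$.*

In the bad equilibrium the rational type plays $a_1=-x$. Her record has exactly the commitment type's distribution, so it reveals nothing about her type, and player 2 reads it in reverse. Switching to $a_1=x$ would raise her current payoff but mislead tomorrow's opponent.

## 3 Model

### 3.1 The Stage Game

Player 1 is long-lived, and players 0 and 2 are short-lived. The action sets $A_0,A_1,A_2$, the state space $X$, and the signal space $Y$ are finite. A period that follows state $z$ has two stages.

1. Player 0 chooses $a_0$. The new state $x$ is drawn from $\rho_0(\cdot\mid z,a_0)$ and shown to player 1 alone.
2. Players 1 and 2 choose $a_1$ and $a_2$ simultaneously. A public signal $y$ is drawn from $\rho_1(\cdot\mid a_1,a_2)$.

Payoffs are $u_0(a_0,a_1)$, $u_1(x,a_1,a_2)$, and $u_2(x,a_1,a_2)$. Outside the examples, $u_1$ is normalized to lie in $[0,1]$. Payoffs and kernels extend linearly to mixed actions, and $\|\cdot\|$ is the $\ell^1$ norm. Player 0 *is Nature* if $A_0$ is a singleton. A receiver who sees $a_1$ before responding is modeled by letting $a_2$ be a response rule.

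The following assumption is maintained throughout.

**Assumption 1.**

1. *(Forgetting.) There is a function $d:X\times X\to[0,\infty)$ such that, for all $z,z',a_0$, some coupling $(x,x')$ of $\rho_0(\cdot\mid z,a_0)$ and $\rho_0(\cdot\mid z',a_0)$ satisfies*
$$\mathbb E\big[\mathbf 1\{x\ne x'\}+d(x,x')\big]\le d(z,z').$$
2. *(Identification.) For each $\alpha_2\in\Delta(A_2)$, the vectors $\rho_1(\cdot\mid a_1,\alpha_2)$, $a_1\in A_1$, are linearly independent.*

Put $\tau=\max d$. Part (1) holds in two leading cases.

- The *persistence* $\lambda(\rho_0)=\max_{z,z',a_0}\frac12\|\rho_0(\cdot\mid z,a_0)-\rho_0(\cdot\mid z',a_0)\|$ is below one. Use maximal couplings and $d(z,z')=\mathbf 1\{z\ne z'\}\,\lambda(\rho_0)/(1-\lambda(\rho_0))$.
- Player 0 is Nature and the chain is irreducible and aperiodic. Run two copies independently until they meet, and together thereafter. Let $d$ be the expected number of future periods in which they differ.

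Iterating part (1) shows that, for any $b,b'\in\Delta(X)$ and any of the matrices $P=\rho_0(\cdot\mid\cdot,a_0)$,
$$\sum_{t\ge1}\|(b-b')P^t\|\le2\tau. \tag{1}$$

LW state part (2) for pure $a_2$. Their passage from signal distributions to action marginals uses it for mixed $\alpha_2$, and I read their assumption in that way. The two versions agree when $\rho_1$ does not depend on $a_2$ or when $y$ reveals $a_2$.

A *rule* is a map $s:X\times X\to\Delta(A_1)$ from the previous and current states to mixed actions. Maps $X\to\Delta(A_1)$ are regarded as rules that ignore the previous state. For a nonnegative measure $\beta$ on the previous state, let
$$\gamma(\beta,\alpha_0,s)[x,a_1]=\sum_z\beta(z)\,\rho_0(x\mid z,\alpha_0)\,s(z,x)[a_1].$$
Let $B(\beta,s)$ be the set of pairs $(\alpha_0,\alpha_2)$ such that

- every $a_0\in\operatorname{supp}\alpha_0$ maximizes $\int u_0(a_0,a_1)\,d\gamma(\beta,a_0,s)$, and
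- every $a_2\in\operatorname{supp}\alpha_2$ maximizes $\int u_2(x,a_1,a_2)\,d\gamma(\beta,\alpha_0,s)$.

This correspondence has nonempty values and a closed graph. Let $B_1$ be the union of its values over all $\beta\in\Delta(X)$ and all rules. The set $B_1$ is compact.

### 3.2 The Repeated Game

Periods are $t=0,1,\dots$. The public history is $h^t=(y_0,\dots,y_{t-1})$, and $H$ is the set of finite public histories. Short-run players see only $h^t$. Player 1 also sees all states so far and her own past actions, and may condition on them.

Player 1's type is drawn from a full-support prior $\mu_0$ on a countable set $\Omega$. The initial state $x_{-1}$ is drawn independently from an arbitrary, commonly known distribution. The rational type $\omega_R$ maximizes $(1-\delta)\mathbb E\sum_t\delta^tu_{1,t}$. Every other type is a *commitment type*, identified with the strategy $\sigma:H\to\Delta(A_1)^X$ that it plays. It is *stationary* if $\sigma$ is constant.

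Fix a commitment type $\sigma^*$, and put $\mu^*=\mu_0(\sigma^*)$ and $L=\log(1/\mu^*)$. In a given Nash equilibrium, $\mathbb P^\omega$ is the law of play given type $\omega$, $\mathbb Q=\mathbb P^{\sigma^*}$, and $\bar{\mathbb P}$ is the unconditional law. The corresponding expectations are $\mathbb E^\omega$, $\mathbb E^*$, and $\bar{\mathbb E}$.

With persistence, strategies must be compared over several periods. Fix a horizon $T$. A *plan* $m=(b,(s_h)_{|h|<T})$ consists of an initial belief $b\in\Delta(X)$ and a rule for each history shorter than $T$. A *response* $\alpha=(\alpha_{0,h},\alpha_{2,h})_{|h|<T}$ specifies the short-run players' mixed actions. Together they generate measures
$$\beta_\emptyset=b,\qquad \Gamma_h=\gamma(\beta_h,\alpha_{0,h},s_h),\qquad \beta_{hy}(x)=\sum_{a_1}\Gamma_h(x,a_1)\,\rho_1(y\mid a_1,\alpha_{2,h}). \tag{2}$$
Here $\beta_h(z)$ is the probability of reaching $h$ with previous state $z$. Let $\Pi(m,\alpha)\in\Delta(Y^T)$ be the law of the $T$ signals, and let $U_T(m,\alpha)$ be the expected undiscounted sum of player 1's payoffs. Say that $\alpha$ is a *best response* to $m$ if $\alpha_h\in B(\beta_h,s_h)$ for every $h$.

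A *$\sigma^*$-plan* is a plan $m^*=(b^*,(s^*_h))$ in which $b^*$ is arbitrary and $(s^*_h)$ lies in the closure of the set of $T$-period continuations
$$\big\{(\sigma^*(h'h))_{|h|<T}:h'\in H\big\}.$$
If $\sigma^*\equiv s^*$ is stationary, this just means that $s^*_h=s^*$ for all $h$.

**Definition 1.** Let $V_T$ be the minimum of $U_T(m^*,\alpha)$ over $\sigma^*$-plans $m^*$ and best responses $\alpha$ to $m^*$. The *(lower) commitment payoff* is $V(\sigma^*)=\lim_{T\to\infty}V_T/T$.

Truncations and continuations of a pair $(m^*,\alpha)$ of this kind are again of this kind. Hence $V_{T+T'}\ge V_T+V_{T'}$, and the limit exists. It is player 1's long-run payoff when her opponents know her strategy, with initial conditions and ties resolved against her.

LW's model is the case where $\lambda(\rho_0)=0$, $\rho_0$ has full support, and all commitment types are stationary. They also assume that the support of $\rho_1$ does not depend on $a_2$. The previous state is then irrelevant. For $s:X\to\Delta(A_1)$, write $B(s)$, $p(\alpha,s)$, and $u_1(\alpha,s)$ for the one-period best responses, signal distribution, and payoff. Definition 1 reduces to LW's commitment payoff $V(s^*)=\min_{\alpha\in B(s^*)}u_1(\alpha,s^*)$.

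In their terminology, $\alpha$ is a *0-confirmed best response* to $s^*$ if $\alpha\in B(s)$ and $p(\alpha,s)=p(\alpha,s^*)$ for some $s$. The strategy $s^*$ is *confound-defeating* if, against each such $\alpha$, it is uniquely optimal among strategies with the same action marginal.

**Theorem 0 (LW, Theorem 1).** *In LW's model, let $s^*\in\Omega$ be confound-defeating. Suppose $p(\alpha,s)\ne p(\alpha,s^*)$ for every other commitment type $s$ and every $\alpha\in B_1$. Then $\liminf_{\delta\to1}\underline U_1(\delta)\ge V(s^*)$.*

## 4 The Commitment Payoff Theorem

### 4.1 The Dynamic Confound-Defeating Property

Let $\mathcal K_T$ be the compact set of triples $(m^*,m,\alpha)$ in which $m^*$ is a $\sigma^*$-plan, $m$ is any plan, and $\alpha$ is a best response to $m$. One should think of $m$ as what the short-run players believe. Define two continuous functions on $\mathcal K_T$:
$$\Delta_T=U_T(m^*,\alpha)-U_T(m,\alpha),$$
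$$D_T=\sum_{|h|<T}\max_{a_0}\big\|\gamma(\beta_h,a_0,s_h)-\gamma(\beta_h,a_0,s^*_h)\big\|,$$
where $\beta_h$ is generated by $(m,\alpha)$. The first is the payoff that $m$ forgoes relative to $m^*$. The second measures how much $m$ departs from the commitment strategy. The triple is a *confound* if $\Pi(m,\alpha)=\Pi(m^*,\alpha)$.

**Definition 2.** The strategy $\sigma^*$ is *dynamically confound-defeating* if, for every $\varepsilon>0$, there are $\eta>0$ and $\bar T$ such that every confound with $T\ge\bar T$ and $D_T\ge\varepsilon T$ has $\Delta_T\ge\eta T$.

A convenient sufficient condition is that, for some constant $C>0$, all confounds of all lengths satisfy
$$\Delta_T\ge D_T/C-C. \tag{3}$$

**Proposition 3.** *In LW's model, $s^*$ is dynamically confound-defeating if and only if*
$$s\ne s^*,\quad \alpha\in B(s),\quad p(\alpha,s)=p(\alpha,s^*)\quad\Longrightarrow\quad u_1(\alpha,s)<u_1(\alpha,s^*). \tag{4}$$
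*Every confound-defeating strategy satisfies (4), and the converse is false.*

The difference is that (4) tests each confounding strategy only against its own best responses.

### 4.2 Behavioral Confounding

**Definition 3.** A commitment type $\sigma\ne\sigma^*$ is *distinguishable* from $\sigma^*$ if, for some $T$, we have $\Pi(m,\alpha)\ne\Pi(m^*,\alpha)$ for all $\sigma$-plans $m$, all $\sigma^*$-plans $m^*$, and all responses $\alpha$ with values in $B_1$. Let $\Omega'$ be the set of commitment types other than $\sigma^*$ that are not distinguishable from it. The type $\sigma^*$ is *not behaviorally confounded* if $\Omega'=\emptyset$.

The horizon may depend on $\sigma$. LW's condition is the case $T=1$. Longer horizons allow types with the same action frequencies to be distinguished by serial correlation.

### 4.3 Payoff Lower Bound

Define
$$G_T=\min\big\{U_T(m,\alpha):(m^*,m,\alpha)\in\mathcal K_T\text{ is a confound with }\Delta_T\le2\tau\big\}.$$
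The constraint set is compact. It is nonempty because one can take $m=m^*$.

**Theorem 1.** *Let Assumption 1 hold, and suppose $\sigma^*\in\Omega$ is not behaviorally confounded. Then*
$$\liminf_{\delta\to1}\underline U_1(\delta)\ \ge\ \sup_{T\ge1}\frac{G_T-\tau}{T}. \tag{5}$$
*If $\sigma^*$ is also dynamically confound-defeating, then*
$$\liminf_{\delta\to1}\underline U_1(\delta)\ \ge\ V(\sigma^*).$$

By Proposition 3, Theorem 0 is a special case.

*Proof.* Fix $\delta$ and a Nash equilibrium. Let $U$ be the rational type's payoff, and let $(\alpha_0(h),\alpha_2(h))$ be the short-run players' actions at $h$.

*Step 1: Pricing Public Histories.*

**Lemma 1.** *There are functions $w:H\times X\to[0,\tau]$ and $\psi:H\to\mathbb R$ with $|\psi|\le C_0(1+\tau)$, where $C_0$ depends only on $\rho_1$, that have the following properties. Write $w_t=w(h^t,x_{t-1})$ and $\psi_t=\psi(h^{t+1})$. For every type $\omega$, and every $h^t$ that this type reaches with positive probability,*
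$$\mathbb E^\omega[u_{1,t}-\psi_t\mid h^t]\le\mathbb E^\omega[w_t-\delta w_{t+1}\mid h^t], \tag{6}$$
*with equality if $\omega=\omega_R$. Moreover,*
$$U\ge(1-\delta)\sum_t\delta^t\,\mathbb E^*[\psi_t]. \tag{7}$$

*Proof.* Against the equilibrium strategies, player 1 faces a discounted Markov decision problem. Its unnormalized values, before and after she sees the current state, are the bounded solution of
$$W(h,z)=\sum_x\rho_0(x\mid z,\alpha_0(h))\,\hat W(h,x),$$
$$\hat W(h,x)=\max_{a_1}\Big\{u_1(x,a_1,\alpha_2(h))+\delta\sum_y\rho_1(y\mid a_1,\alpha_2(h))\,W(hy,x)\Big\}.$$
The rational type almost surely chooses maximizing actions, and $U=(1-\delta)\mathbb E\,W(\emptyset,x_{-1})$.

I claim that $W(h,z)-W(h,z')\le d(z,z')$ for all $h,z,z'$. Suppose a function with this property is inserted on the right of the second equation. Then
$$\hat W(h,x)-\hat W(h,x')\le\mathbf 1\{x\ne x'\}+d(x,x').$$
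By Assumption 1(1), the first equation then returns a function with the same property. Value iteration from zero proves the claim.

Let $\underline W(h)=\min_zW(h,z)$ and $w=W-\underline W\in[0,\tau]$. Define
$$\varphi(h,x)=\hat W(h,x)-\underline W(h),$$
$$\tilde u(h,x,a_1)=u_1(x,a_1,\alpha_2(h))+\delta\sum_y\rho_1(y\mid a_1,\alpha_2(h))\,w(hy,x),$$
$$r(h,a_1)=\underline W(h)-\delta\sum_y\rho_1(y\mid a_1,\alpha_2(h))\,\underline W(hy).$$
The number $\underline W(h)$ is an average of the values $\hat W(h,\cdot)$, which differ from one another by at most $1+\tau$. So $|\varphi|\le1+\tau$. Also $0\le\tilde u\le1+\tau$.

The Bellman equation says that $\tilde u-\varphi\le r$, with equality at maximizing actions. The function $r$ need not be bounded uniformly in $\delta$, so replace it by
$$\psi^0(h,a_1)=\max_x\{\tilde u(h,x,a_1)-\varphi(h,x)\}.$$
Then $|\psi^0|\le2(1+\tau)$, and
$$\tilde u(h,x,a_1)-\varphi(h,x)\le\psi^0(h,a_1)\le r(h,a_1). \tag{8}$$
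Both inequalities are equalities when $a_1$ is maximizing at $(h,x)$.

By Assumption 1(2), the matrix $R=(\rho_1(y\mid a_1,\alpha_2))_{a_1,y}$ has the right inverse $R^\top(RR^\top)^{-1}$. This is continuous in $\alpha_2$, and hence bounded. So there is a function $\psi$ with $|\psi|\le C_0(1+\tau)$ and
$$\sum_y\rho_1(y\mid a_1,\alpha_2(h))\,\psi(hy)=\psi^0(h,a_1)\quad\text{for all }h,a_1.$$

Conditional on $h^t$ and any type, the expectations of $\tilde u$, $\varphi$, and $\psi^0$ equal those of $u_{1,t}+\delta w_{t+1}$, $w_t$, and $\psi_t$, respectively. The first inequality in (8) therefore gives (6), with equality for the rational type. The second gives
$$\sum_t\delta^t\mathbb E^*[\psi_t]\le\sum_t\delta^t\mathbb E^*\big[\underline W(h^t)-\delta\underline W(h^{t+1})\big]=\underline W(\emptyset)\le\frac U{1-\delta}.\qquad\square$$

*Step 2: Learning from the Public Record.* For a bounded function $F$ of the public history, write
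$$\langle F\rangle=(1-\delta)\sum_t\delta^t\,\mathbb E^*[F(h^t)].$$
At a history with $\mathbb Q(h)>0$, consider the laws of the next $T$ signals under $\mathbb Q$ and under $\bar{\mathbb P}$. Let $e_T(h)$ be the $\ell^1$ distance between them, and $\mathrm{KL}_T(h)$ the relative entropy of the first with respect to the second. Let $\zeta(h)$ be the posterior probability of $\Omega\setminus\{\omega_R,\sigma^*\}$. The next lemma is proved in Appendix A.1.

**Lemma 2.** *We have $\langle\mathrm{KL}_T\rangle\le(1-\delta)TL$ and $\langle e_T\rangle\le\sqrt{2(1-\delta)TL}$. In addition, $\limsup_{\delta\to1}\sup\langle\zeta\rangle\le\mu_0(\Omega')/\mu^*$, where the supremum is over Nash equilibria.*

*Step 3: Comparing Types over a Block.* I use the following compactness fact several times.

**Lemma 3.** *Let $F$ and $E\ge0$ be continuous on a compact set, and let $g$ be a number such that $F\ge g$ wherever $E=0$. For each $\varepsilon>0$, there is $M>0$ such that $F\ge g-\varepsilon-ME$ everywhere.*

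*Proof.* If the compact set $\{F\le g-\varepsilon\}$ is nonempty, $E$ has a positive minimum on it. Since $F$ is bounded, any large $M$ works. $\square$

Fix $T$ and $\varepsilon>0$. In this step, $C$ denotes constants that depend only on the stage game, $\sigma^*$, $T$, and $\varepsilon$. Fix a history $h$ of length $t$ with $\mathbb Q(h)>0$, and put
$$\mathrm{err}(h)=1-\delta+e_T(h)+\zeta(h).$$

The next $T$ periods define a triple $(m^*,m,\alpha)$. The response $\alpha$ is the short-run players' equilibrium continuation. The plan $m^*$ is the continuation of $\sigma^*$, with initial belief $\mathbb Q(x_{t-1}\in\cdot\mid h)$. The plan $m$ has initial belief $\bar{\mathbb P}(x_{t-1}\in\cdot\mid h)$. Its rule $s_{h'}(z,x)$ is player 1's mixed action on seeing $x$, averaged over her type and private past. The average is taken under $\bar{\mathbb P}$, conditional on public history $hh'$ and previous state $z$, and the rule is arbitrary if this event is null. This is the reduction of Derman and Strauch (1966).

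Given the public history and the previous state, $(a_0,x)$ is independent of player 1's type and private past. This remains true if player 0 deviates. By induction using (2), $m$ reproduces the law of the signals under $\bar{\mathbb P}(\cdot\mid h)$, player 1's expected stage payoffs, and each short-run player's payoff from each action. Thus $(m^*,m,\alpha)\in\mathcal K_T$, and $\|\Pi(m,\alpha)-\Pi(m^*,\alpha)\|=e_T(h)$.

For each type with positive posterior probability at $h$, let
$$\Lambda^\omega=\mathbb E^\omega\Big[\sum_{j=t}^{t+T-1}(u_{1,j}-\psi_j)\,\Big|\,h\Big],$$
and let $\bar\Lambda$ be the posterior average of these numbers. Note that
$$\sum_{j=t}^{t+T-1}(w_j-\delta w_{j+1})=w_t-w_{t+T}+(1-\delta)\sum_{j=t}^{t+T-1}w_{j+1}\ \in\ \big[-\tau,\ \tau+(1-\delta)T\tau\big].$$
By (6), every type has $\Lambda^\omega\le\tau+C(1-\delta)$, and the rational type has $\Lambda^{\omega_R}\ge-\tau$. All types have $|\Lambda^\omega|\le C$. Averaging over types gives
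$$\bar\Lambda\le\tau+C\,\mathrm{err}(h),\qquad \Lambda^{\sigma^*}-\bar\Lambda\le2\tau+C\,\mathrm{err}(h).$$

Let $\Psi^*(h)$ and $\bar\Psi(h)$ be the conditional expectations of $\sum_{j=t}^{t+T-1}\psi_j$ under $\mathbb Q$ and $\bar{\mathbb P}$. Prices are bounded functions of the public history, so $|\Psi^*(h)-\bar\Psi(h)|\le Ce_T(h)$. We also have
$$\bar\Lambda=U_T(m,\alpha)-\bar\Psi(h),\qquad \Lambda^{\sigma^*}=U_T(m^*,\alpha)-\Psi^*(h).$$
It follows that
$$\Psi^*(h)\ge U_T(m,\alpha)-\tau-C\,\mathrm{err}(h),\qquad \Delta_T\le2\tau+C\,\mathrm{err}(h). \tag{9}$$

Apply Lemma 3 on $\mathcal K_T$ with $F=U_T(m,\alpha)$, $g=G_T$, and
$$E=\|\Pi(m,\alpha)-\Pi(m^*,\alpha)\|+\max\{\Delta_T-2\tau,0\}.$$
By the second inequality in (9), our triple has $E\le C\,\mathrm{err}(h)$. The first inequality then yields
$$\Psi^*(h)\ge G_T-\tau-\varepsilon-C\,\mathrm{err}(h).$$

Shifting a sequence by one period changes its discounted average by at most $2(1-\delta)$ times its sup norm. Hence (7) implies $TU\ge\langle\Psi^*\rangle-C(1-\delta)$, and so
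$$TU\ge G_T-\tau-\varepsilon-C\big(1-\delta+\langle e_T\rangle+\langle\zeta\rangle\big). \tag{10}$$
Since $\Omega'=\emptyset$, Lemma 2 shows that the last term vanishes as $\delta\to1$, uniformly over equilibria. As $T$ and $\varepsilon$ were arbitrary, (5) follows.

*Step 4: Reaching the Commitment Payoff.* The next lemma, proved in Appendix A.2, says that a plan close to the commitment strategy earns nearly the commitment payoff against its own best responses.

**Lemma 4.** *For each $\varepsilon>0$, there is $M>0$ such that, for all $T$ and all triples in $\mathcal K_T$,*
$$U_T(m,\alpha)\ge(V(\sigma^*)-\varepsilon)T-M(1+D_T).$$

Suppose $\sigma^*$ is dynamically confound-defeating. Given $\varepsilon$, take $M$ from Lemma 4, and take $\eta$ and $\bar T$ from Definition 2 applied to $\varepsilon/M$. If $T\ge\bar T$ and $\eta T>2\tau$, every confound with $\Delta_T\le2\tau$ has $D_T<\varepsilon T/M$. Thus
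$$G_T\ge(V(\sigma^*)-2\varepsilon)T-M.$$
Insert this in (5), let $T\to\infty$, and then let $\varepsilon\to0$. $\blacksquare$

**Remark 1.** Inequality (10) did not use $\Omega'=\emptyset$. So if $\sigma^*$ is dynamically confound-defeating, then for each $\varepsilon>0$ there is a constant $C$, independent of the prior, such that
$$\liminf_{\delta\to1}\underline U_1(\delta)\ge V(\sigma^*)-\varepsilon-C\,\mu_0(\Omega')/\mu^*.$$
Confounding types therefore do little harm when they are sufficiently unlikely relative to $\sigma^*$.

## 5 Cyclical Monotonicity and Applications

### 5.1 Primitive Conditions

Say that $\sigma^*$ is *supported on* $S\subset X\times A_1$ if $\sigma^*(h)(x)[a_1]>0$ implies $(x,a_1)\in S$.

**Definition 4.** The set $S$ has a *potential* if one can write
$$u_1(x,a_1,a_2)=f(x,a_2)+g(a_1,a_2)-c(x,a_1,a_2),$$
with $c=0$ when $(x,a_1)\in S$ and $c>0$ otherwise. The potential is *common* if $f$ does not depend on $a_2$.

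LW (Proposition 4) show that a distribution on $X\times A_1$ uniquely maximizes the expectation of a function $u$, given its two marginals, if and only if its support is strictly $u$-cyclically monotone. The reader may take this as the definition of that term. Two consequences follow by applying it to the uniform distribution on $S$.

- If $S$ is strictly $u_1(\cdot,\cdot,a_2)$-cyclically monotone for every $a_2$, it has a potential. Indeed, a linear program with a unique solution has a dual solution whose slack is positive exactly at the zero primal variables (Goldman and Tucker, 1956). If also $u_1=u(x,a_1)+v(a_1,a_2)$, applying this to $u$ gives a common potential.
- A strictly cyclically monotone set carries no nonzero signed measure with zero marginals. Otherwise, adding or subtracting a small multiple of that measure would contradict uniqueness.

When $X$ and $A_1$ are totally ordered, $S$ is *monotone* if $(x,a_1),(x',a_1')\in S$ and $x>x'$ imply $a_1\ge a_1'$. A monotone set is strictly $u$-cyclically monotone for every strictly supermodular $u$, since the comonotone coupling is then the unique optimum (LW, Section 6.1). A chain is *stochastically monotone* if $\rho_0(\cdot\mid z)$ is nondecreasing in $z$ in the sense of first-order stochastic dominance.

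Finally, $\rho_0$ is *additive* if neither the differences $\rho_0(\cdot\mid z,a_0)-\rho_0(\cdot\mid z',a_0)$ nor the supports of $\rho_0(\cdot\mid z,a_0)$ depend on $a_0$. This is automatic when player 0 is Nature.

**Proposition 4.** *Let $\sigma^*$ be supported on $S$. It is dynamically confound-defeating in each of the following cases.*

1. *The set $S$ is the graph of a function $X\to A_1$ and has a common potential, and $\rho_0$ is additive.*
2. *The set $S$ is monotone and has a common potential, player 0 is Nature, and the chain is stochastically monotone.*
3. *The set $S$ is strictly $u_1(\cdot,\cdot,a_2)$-cyclically monotone for every $a_2$, player 0 is Nature, and $\lambda(\rho_0)<\bar\lambda$. Here $\bar\lambda>0$ depends only on $u_1$ and $S$.*

Cases (1) and (2) place no bound on persistence beyond Assumption 1. With a common potential, the public signal process determines the expected total of $f+g$ up to a constant, so a confound loses from every visit outside $S$. For a pure strategy this is enough. For a mixed strategy, a confound might stay inside $S$ and still sustain different beliefs about the state. Stochastic monotonicity makes such differences decay. In Section 2.2, the term $xa_2$ prevents the potential from being common.

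### 5.2 Signaling, Deterrence, and Trust

The following is immediate from Theorem 1, Proposition 4, and the facts listed before it.

**Corollary 1.** *Suppose $\sigma^*\in\Omega$ is not behaviorally confounded and is supported on a monotone set. Suppose also that $u_1$ is strictly supermodular in $(x,a_1)$ for every $a_2$. Then $\liminf_{\delta\to1}\underline U_1(\delta)\ge V(\sigma^*)$ in each of the following cases.*

1. *(Signaling.) Player 0 is Nature, the chain is irreducible and aperiodic, and $u_1=u(x,a_1)+v(a_1,a_2)$. Either $\sigma^*$ is stationary and pure, or the chain is stochastically monotone.*
2. *(Deterrence.) Player 2 is absent, $\sigma^*$ is stationary and pure, and $\rho_0(x\mid z,a_0)=\lambda\mathbf 1\{x=z\}+(1-\lambda)\rho(x\mid a_0)$, where $\lambda\in[0,1)$ and $\rho$ has full support.*
3. *(Low persistence.) Player 0 is Nature and $\lambda(\rho_0)<\bar\lambda$.*

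Case (1) includes cheap talk with state-independent sender preferences and an arbitrarily small, strictly submodular lying cost. Case (3) includes LW's delegation games.

LW's supermodular trust game need not be separable, but it has a common potential. In that game the Stackelberg type exerts high effort exactly in the good state. Her payoffs in the two states coincide, except that high effort carries an extra cost $k(a_2)>0$ in the bad state. Choose $0<k_0<\min_{a_2}k(a_2)$, put $f(\text{good})=k_0$ and $f(\text{bad})=0$, and choose $g$ so that $c=0$ on the Stackelberg support. The remaining values of $c$ are $k_0$ and $k(a_2)-k_0$, which are positive. Proposition 4(1) therefore applies for every irreducible aperiodic chain.

## 6 Slowly Changing States

Theorem 1 fixes the chain as $\delta\to1$. If periods are short, however, patience and persistence rise together. This section gives a bound that is uniform in both, under the following assumptions.

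- Player 0 is Nature, and $y=a_1$.
- The transition matrix is $P=(1-\kappa)I+\kappa K$, where $\kappa\in(0,1]$ and $K$ is a fixed irreducible aperiodic matrix. The initial state has the invariant law $\pi$ of $K$.
- The only commitment type plays a stationary, pure, injective strategy $s^*:X\to A_1$ whose graph has a common potential.

Let $\mathrm{BR}(x)=\arg\max_{a_2}u_2(x,s^*(x),a_2)$. The commitment payoff against opponents who know the state is
$$V^\circ=\sum_x\pi(x)\min_{a_2\in\mathrm{BR}(x)}u_1(x,s^*(x),a_2).$$
Recall that $\chi=(1-\delta)(1+L)/\kappa$.

**Theorem 2.**

1. *Under the assumptions of this section, there is a constant $C$, independent of $\delta$, $\kappa$, and $\mu^*$, such that*
$$\underline U_1(\delta)\ge V^\circ-C\big(\kappa+\sqrt\chi\big).$$
2. *Let $X=A_1=A_2=\{0,1\}$, let $K$ redraw the state uniformly, and let $s^*(x)=x$. Let*
$$u_1=a_2-k\,\mathbf 1\{a_1\ne x\},\qquad u_2=a_2(4x-3),\qquad k>0.$$
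*The assumptions of this section hold, and $V^\circ=1/2$. If $\kappa\le1/2$ and $\mu^*\le1/4$, every Nash equilibrium gives the rational type at most $k/2+e^{-\chi/8}$.*

For a fixed prior, $V^\circ$ is thus secured as $\kappa\to0$ whenever $(1-\delta)/\kappa\to0$. By part (2) with $k<1$, this condition cannot be weakened to boundedness of $(1-\delta)/\kappa$. The interpretation is that the state must turn over many times within the player's horizon. Otherwise a long run of favorable actions is too plausible for the record to discipline it.

## 7 Discussion

A record of actions alone can support a reputation for conditional behavior when the state is persistent. The relevant comparison is between ways of generating the whole public signal process. Proposition 4 reduces this comparison to conditions on the stage game and the transition matrix in several leading cases. Proposition 2 shows that static cyclical monotonicity alone is not enough.

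Several questions remain open. First, Definition 2 is sufficient, and in Section 2.2 it locates the critical persistence exactly, but I have not shown that it is necessary in general. Second, with high persistence, Proposition 4 covers mixed strategies only for exogenous, stochastically monotone chains. Third, Remark 1 gives continuity in the weight of confounding types, but it does not extend LW's explicit salience bound. Finally, Theorem 2 uses separation. When the commitment strategy pools states, rare departures from it might reveal information that lasts a long time, and the required patience could be of a different order.

## Appendix: Omitted Proofs

### A.1 Proof of Lemma 2

Since $\bar{\mathbb P}\ge\mu^*\mathbb Q$, the relative entropy of the law of $h^n$ under $\mathbb Q$ with respect to its law under $\bar{\mathbb P}$ is at most $L$, for every $n$. As in Gossner (2011), the chain rule gives $\sum_t\mathbb E^*\mathrm{KL}_1(h^t)\le L$. It also gives
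$$\mathbb E^*\mathrm{KL}_T(h^t)=\sum_{j=t}^{t+T-1}\mathbb E^*\mathrm{KL}_1(h^j).$$
This proves the first bound. The second follows from Pinsker's and Jensen's inequalities.

For a commitment type $\omega\ne\sigma^*$, put $o_\omega=\mu_0(\omega)/\mu^*$. Where $\mathbb Q(h)>0$, its posterior probability satisfies
$$\mu(\omega\mid h)\le\min\Big\{1,\ o_\omega\frac{\mathbb P^\omega(h)}{\mathbb Q(h)}\Big\}.$$
Since $\min\{1,a\}\le\sqrt a$, it follows that
$$\mathbb E^*\mu(\omega\mid h^t)\le\min\{o_\omega,\ \sqrt{o_\omega}\,\mathcal A_t\},\qquad \mathcal A_t=\sum_{|h|=t}\sqrt{\mathbb P^\omega(h)\,\mathbb Q(h)}.$$
By Cauchy–Schwarz, $\mathcal A_t$ is nonincreasing in $t$.

Suppose $\omega$ is distinguishable from $\sigma^*$ at horizon $T$. By compactness, there is $\theta<1$ such that
$$\sum_{h\in Y^T}\sqrt{\Pi(m,\alpha)[h]\;\Pi(m^*,\alpha)[h]}\le\theta$$
for all $m,m^*,\alpha$ as in Definition 3. Equilibrium short-run actions lie in $B_1$ at histories with positive $\bar{\mathbb P}$-probability. At other histories they can be replaced by elements of $B_1$ without changing $\mathbb P^\omega$ or $\mathbb Q$. Conditioning on each history of length $t$ that both types reach therefore gives $\mathcal A_{t+T}\le\theta\mathcal A_t$.

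Thus $\mathcal A_t\le\theta^{\lfloor t/T\rfloor}$ for every $\delta$ and every equilibrium. Since $\sum_\omega o_\omega<\infty$, dominated convergence shows that $\mathbb E^*\zeta(h^t)$ is bounded by a sequence that is independent of $\delta$ and the equilibrium and converges to $\sum_{\omega\in\Omega'}o_\omega$. Taking discounted averages completes the proof. $\square$

### A.2 Proof of Lemma 4

Write $V=V(\sigma^*)$, and choose $n$ with $V_n\ge(V-\varepsilon/2)n$.

Consider a triple in $\mathcal K_n$ with $D_n=0$. Form the $\sigma^*$-plan that has the initial belief of $m$ and the rules of $m^*$. By induction using (2), it generates the same measures $\beta_h$ as $m$, and the same measures $\gamma(\beta_h,a_0,\cdot)$ for every $a_0$. So $\alpha$ is a best response to it, and its payoff equals that of $m$. Hence $U_n(m,\alpha)\ge V_n$. Lemma 3 now provides $M'$ such that
$$U_n(m,\alpha)\ge(V-\varepsilon)n-M'D_n\quad\text{on }\mathcal K_n.$$

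Now take a triple in $\mathcal K_T$, and cut the horizon into $\lfloor T/n\rfloor$ blocks of length $n$ and a remainder. At each history $h$ that starts a block and has $\beta_h\ne0$, the next $n$ periods define a triple in $\mathcal K_n$, in which both plans are given the initial belief $\beta_h/\|\beta_h\|$. Weight these triples by $\|\beta_h\|$. Their distances $D_n$ sum to at most $D_T$. Their payoffs sum to at most $U_T(m,\alpha)$, since $u_1\ge0$. As $V\le1$, we obtain
$$U_T(m,\alpha)\ge(V-\varepsilon)T-n-M'D_T.$$
Take $M=\max\{n,M'\}$. $\square$

### A.3 Proof of Proposition 3

In LW's model the previous state is independent of $(a_0,x)$ given the public history. Each rule in a plan can therefore be replaced by its average over the previous state. A $T$-period confound then induces a one-period confound at each history with positive probability. The quantities $D_T$ and $\Delta_T$ are the probability-weighted sums of the corresponding $D_1$ and $\Delta_1$.

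Suppose (4) holds. On the compact set of one-period confounds, $\Delta_1\ge0$, and $\Delta_1=0$ implies $D_1=0$. Lemma 3 gives $D_1\le\varepsilon/2+M\Delta_1$. Summing gives $D_T\le\varepsilon T/2+M\Delta_T$, so Definition 2 holds with $\eta=\varepsilon/(2M)$.

If (4) fails, repeat a violating pair $(s,\alpha)$ in every period. Then $\Delta_T\le0$ and $D_T=TD_1$, where $D_1>0$ by full support. So Definition 2 fails.

Under the premise of (4), $\alpha$ is a 0-confirmed best response to $s^*$. By identification, $s$ and $s^*$ have the same action marginal. Thus every confound-defeating strategy satisfies (4).

For the failure of the converse, let $x$ be uniform on $\{1,2,3\}$, let $a_1,a_2\in\{0,1\}$, and let $y=a_1$. Let
$$u_2=a_1a_2\,(1-2\cdot\mathbf 1\{x=1\}),\qquad u_1=2a_2-a_1k(x,a_2),$$
where $k(\cdot,1)=(3,2,1)$ and $k(\cdot,0)=(5,1,2)$. Describe a strategy by its probabilities $(q_1,q_2,q_3)$ of playing $a_1=1$, and let $s^*=(0,0,1)$. The strategies with the same marginal are those with $q_1+q_2+q_3=1$.

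Against $a_2=1$, all of these other than $s^*$ are strictly worse than $s^*$. The action $a_2=0$ is a best response exactly when $q_1\ge1/2$. In that case $5q_1+q_2+2q_3\ge3>2$, so the strategy is also strictly worse than $s^*$ against $a_2=0$. Thus (4) holds. But $a_2=0$ is 0-confirmed, and against it $(0,1,0)$ is better than $s^*$. So $s^*$ is not confound-defeating. $\square$

### A.4 Proof of Proposition 4

I verify (3). Constants denoted by $C$, $C_1$, and $C_2$ do not depend on the confound or on its length.

Take a confound. Let $\beta_h,\Gamma_h$ and $\beta^*_h,\Gamma^*_h$ be the measures (2) for $m$ and $m^*$. Put $\nu_h=\Gamma_h-\Gamma^*_h$, and let $\xi_h$ be its marginal on $X$. Let $N=\sum_{|h|<T}\Gamma_h(S^c)$. Note that $\nu_h=\Gamma_h$ outside $S$.

The two public laws agree, so $\beta_h-\beta_h^*$ has total mass zero. By identification, the marginal of $\nu_h$ on $A_1$ is zero. In all three cases $\rho_0$ is additive, so $\xi_h=(\beta_h-\beta^*_h)P$, where $P=\rho_0(\cdot\mid\cdot,a_0)$ for any fixed $a_0$. Then (2) gives
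$$\xi_{hy}=\sum_{a_1}\rho_1(y\mid a_1,\alpha_{2,h})\;\nu_h(\cdot,a_1)P. \tag{11}$$

In all three cases $S$ has a potential. Choose $\underline c>0$ such that $c\ge\underline c$ outside $S$. The terms in $g$ cancel, so
$$\Delta_T\ge\underline cN-\sum_{|h|<T}\sum_x\xi_h(x)\,f(x,\alpha_{2,h}). \tag{12}$$
Summing (11) shows that $\sum_{|h|=t}\xi_h=(b-b^*)P^{t+1}$. If the potential is common, (1) and (12) therefore give
$$\Delta_T\ge\underline cN-2\tau\max|f|. \tag{13}$$

*Case (1).* The commitment strategy is pure, so the term for $h$ in $D_T$ equals $2\max_{a_0}\gamma(\beta_h,a_0,s_h)(S^c)$. The supports of $\rho_0$ do not depend on $a_0$, so $\rho_0(x\mid z,a_0)\le C\rho_0(x\mid z,\alpha_{0,h})$. Hence $D_T\le CN$, and (13) gives (3).

*Preliminaries for cases (2) and (3).* In these cases $S$ carries no nonzero signed measure with zero marginals. So the sum of the norms of a signed measure's two marginals and of its restriction to $S^c$ is a norm on $\mathbb R^{X\times A_1}$. By equivalence of norms,
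$$\|\nu_h\|\le C_1\big(\|\xi_h\|+\Gamma_h(S^c)\big), \tag{14}$$
where $C_1\ge1$ depends only on $S$.

Player 0 is Nature and $s^*_h$ ignores the previous state, so $\|\gamma(\beta_h,a_0,s^*_h)-\Gamma^*_h\|=\|\xi_h\|\le\|\nu_h\|$. By the triangle inequality,
$$D_T\le2\sum_{|h|<T}\|\nu_h\|. \tag{15}$$

*Case (2).* By (13)–(15), it suffices to prove that $\sum_h\|\xi_h\|\le C(1+N)$. Write $X=\{1,\dots,n\}$. The case $n=1$ is trivial, so let $n\ge2$.

The first task is to find a norm in which $P$ contracts. It uses the familiar action of a monotone matrix on tail sums (Keilson and Kester, 1977). For a vector $\xi$ with total mass zero, put $\xi^\uparrow(i)=\sum_{x>i}\xi(x)$ for $1\le i<n$. Then $\xi=\sum_i\xi^\uparrow(i)(\mathbf e_{i+1}-\mathbf e_i)$, where the $\mathbf e_i$ are unit vectors. So $(\xi P)^\uparrow=\xi^\uparrow R$, where row $i$ of $R$ is $((\mathbf e_{i+1}-\mathbf e_i)P)^\uparrow$.

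Stochastic monotonicity says that $R\ge0$, and (1) implies that $\sum_{t\ge0}R^t$ converges. Put $r=\sum_{t\ge0}R^t\mathbf 1$, so that $r\ge\mathbf 1$ and $Rr=r-\mathbf 1$. Define the norm $\|\xi\|_r=\sum_ir_i|\xi^\uparrow(i)|$. With $\theta=1-1/\max_ir_i<1$,
$$\|\xi P\|_r\le\sum_i(Rr)_i\,|\xi^\uparrow(i)|\le\theta\|\xi\|_r. \tag{16}$$

The second task is to show that conditioning on the action increases this norm only through visits outside $S$. Fix $i$. Since $S$ is monotone, at most one action is paired in $S$ both with a state at most $i$ and with a state above $i$. Any other action $a_1$ has no partner on one side of this cut. As $\nu_h(\cdot,a_1)$ has total mass zero, such an action satisfies
$$|\nu_h(\cdot,a_1)^\uparrow(i)|\le\sum_{x:(x,a_1)\notin S}\Gamma_h(x,a_1).$$
Since $\sum_{a_1}\nu_h(\cdot,a_1)^\uparrow(i)=\xi_h^\uparrow(i)$, it follows that
$$\sum_{a_1}|\nu_h(\cdot,a_1)^\uparrow(i)|\le|\xi_h^\uparrow(i)|+2\Gamma_h(S^c).$$

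Multiply by $r_i$, sum over $i$, and use (11) and (16). This gives
$$\sum_y\|\xi_{hy}\|_r\le\theta\sum_{a_1}\|\nu_h(\cdot,a_1)\|_r\le\theta\|\xi_h\|_r+C\,\Gamma_h(S^c).$$
Summing over histories with $|h|<T-1$ yields $(1-\theta)\sum_{|h|<T}\|\xi_h\|_r\le\|\xi_\emptyset\|_r+CN$. Since $\|\xi_\emptyset\|\le2$, the required bound follows by equivalence of norms.

*Case (3).* Write $\lambda=\lambda(\rho_0)$, $\Xi=\sum_h\|\xi_h\|$, $Z=\sum_h\|\nu_h\|$, and $C_2=\max|f|$. Every vector $\xi$ with total mass zero satisfies $\|\xi P\|\le\lambda\|\xi\|$. So (11) gives $\Xi\le2+\lambda Z$. By (14), $N\ge Z/C_1-\Xi$. Inserting both bounds in (12),
$$\Delta_T\ge\Big(\frac{\underline c}{C_1}-\lambda(\underline c+C_2)\Big)Z-2(\underline c+C_2).$$
Together with (15), this gives (3) whenever $\lambda<\bar\lambda:=\underline c/(C_1(\underline c+C_2))$. $\square$

### A.5 Proof of Proposition 1

The commitment type is supported on the monotone set $\{(0,0),(0,1),(1,1)\}$. The sender's payoff is separable and strictly supermodular, and the chain is irreducible, aperiodic, and stochastically monotone. By Corollary 1(1), it remains to compute $V(\sigma^*)$.

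Under any $\sigma^*$-plan, message $0$ reveals state $0$. By induction, in every later period the receiver's belief before the message is $q_t$. His belief after the message is $\ell'$ or $0$, so he accepts exactly after message $1$. That message has conditional probability $q_t/\ell'$.

In each period, message $0$ has conditional probability bounded away from zero. So the probability that it has not yet been sent vanishes geometrically, uniformly over plans. Also $\Pr(x_t=1)\to\pi$ uniformly. Hence the probability of acceptance tends to $\pi/\ell'$, and the probability of a lie tends to $\pi/\ell'-\pi$. Therefore $V(\sigma^*)=\pi/\ell'-k(\pi/\ell'-\pi)$. $\square$

### A.6 Proof of Proposition 2

(1) Against a best response, a $\sigma^*$-plan earns $k+\lambda$ in each period after the first. So $V(\sigma^*)=k+\lambda$.

Take a confound, and let $n_t$ be the probability under $m$ that $a_{1,t}\ne x_t$. Then $D_T=2\sum_tn_t$ and $\mathbb E_m[x_ta_{1,t}]=1-2n_t$. For $t\ge1$,
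$$\mathbb E_m[x_ta_{2,t}]=\lambda\,\mathbb E_m[x_{t-1}a_{2,t}]\le\lambda\,\mathbb E_m[a_{1,t-1}a_{2,t}]+2\lambda n_{t-1}=\mathbb E_{m^*}[x_ta_{2,t}]+2\lambda n_{t-1}.$$
The last equality holds because the public laws agree. In period $0$, the two expectations of $x_0a_{2,0}$ differ by at most $2$. Thus $\Delta_T\ge(k-\lambda)D_T-2$. If $\lambda<k$, then (3) holds and Theorem 1 applies.

(2) Let the rational type play $a_{1,t}=-x_t$. Let player 2 play $a_{2,0}=1$, and $a_{2,t}=-a_{1,t-1}$ for $t\ge1$.

By symmetry, both types generate the same public law, so the posterior on the commitment type stays at $\mu^*$. Hence $\bar{\mathbb E}[x_t\mid h^t]=\lambda(2\mu^*-1)a_{1,t-1}$ for $t\ge1$, while $\bar{\mathbb E}[x_0]=0$. So player 2 is best responding.

Under any strategy of player 1, $\mathbb E[x_{t+1}a_{2,t+1}]=-\lambda\mathbb E[x_ta_{1,t}]$. Her payoff is therefore
$$(1-\delta)\sum_t\delta^t(k-\delta\lambda)\,\mathbb E[x_ta_{1,t}].$$
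When $\delta\lambda\ge k$, this is maximized by $a_{1,t}=-x_t$, and the maximum is $\delta\lambda-k$. $\square$

### A.7 Proof of Theorem 2

**Part (1).** Constants $C$ do not depend on $\delta$, $\kappa$, $\mu^*$, or the equilibrium. We may assume $\chi\le1$, since otherwise the claim holds with $C=1$.

*Step 1: The Coupling Time.* Let $d_K$ satisfy Assumption 1(1) for $K$, and put $\iota(z,z')=\mathbf 1\{z\ne z'\}$. Couple two copies of $P$ so that both stay put with probability $1-\kappa$, and otherwise both move according to the coupling for $K$. For $d=(\iota+d_K)/\kappa-\iota\ge0$,
$$\mathbb E[(\iota+d)(x,x')]\le(1-\kappa)\frac{(\iota+d_K)(z,z')}{\kappa}+d_K(z,z')=d(z,z').$$
So we can take $\tau\le C/\kappa$, and the functions $w$ and $\psi$ in Lemma 1 are bounded by $C/\kappa$.

*Step 2: Prediction Errors.* Take $h$ of length $t\ge1$ with $\mathbb Q(h)>0$. Its last action is $s^*(z)$ for a unique state $z$. Let $p^*$ and $\bar p$ be the laws of the next action under $\mathbb Q$ and $\bar{\mathbb P}$. Then $p^*(s^*(z))\ge1-\kappa$.

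Put $\epsilon_a=|\sqrt{p^*(a)}-\sqrt{\bar p(a)}|$. Then $|p^*(a)-\bar p(a)|\le2\epsilon_a\sqrt{p^*(a)}+\epsilon_a^2$. The squared Hellinger distance $\sum_a\epsilon_a^2$ is at most $\mathrm{KL}_1(h)$. By Cauchy–Schwarz,
$$e_1(h)\le2\sum_{a\ne s^*(z)}|p^*(a)-\bar p(a)|\le4\sqrt{\kappa\,\mathrm{KL}_1(h)}+2\,\mathrm{KL}_1(h).$$
Using $e_1(\emptyset)\le2$, Lemma 2, and Jensen's inequality,
$$\langle e_1\rangle\le2(1-\delta)+4\sqrt{\kappa(1-\delta)L}+2(1-\delta)L\le6\kappa\sqrt\chi. \tag{17}$$

*Step 3: Departures from the Commitment Strategy.* Let $(f,g,c)$ be the common potential, normalized so that $\sum_x\pi(x)f(x)=0$. Write $g_t$ and $c_t$ for the period-$t$ values of $g$ and $c$.

Put $F=\sum_{j\ge1}\delta^{j-1}P^jf$. By (1), $|F|\le C/\kappa$. Also $P(f+\delta F)=F$, so for either type
$$\mathbb E^\omega[f(x_t)\mid h^t]=\mathbb E^\omega[F(x_{t-1})-\delta F(x_t)\mid h^t].$$
Let $v_t=w_t-F(x_{t-1})$, so that $|v_t|\le C/\kappa$. Define
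$$Z_t=g_t-\psi_t-c_t+\delta v_{t+1}-v_t.$$
By (6), $\mathbb E^\omega[Z_t\mid h^t]$ is zero for the rational type and nonpositive for the commitment type. As there are only two types, $\bar{\mathbb E}[Z_t\mid h]\ge\mathbb E^*[Z_t\mid h]$ at each $h$ of length $t$ with $\mathbb Q(h)>0$.

Put $J(h)=\bar{\mathbb E}[v_t\mid h]-\mathbb E^*[v_t\mid h]$. The terms of $Z_t$ compare as follows.

- Under $\mathbb Q$, $c_t=0$.
- The conditional expectations of $g_t-\psi_t$ under $\bar{\mathbb P}$ and $\mathbb Q$ differ by at most $Ce_1(h)/\kappa$.
- Conditioning on the next action and replacing $\bar p$ by $p^*$ gives
$$\bar{\mathbb E}[v_{t+1}\mid h]-\mathbb E^*[v_{t+1}\mid h]\le\mathbb E^*[J(h^{t+1})\mid h]+Ce_1(h)/\kappa.$$

Combining these facts,
$$\bar{\mathbb E}[c_t\mid h]\le\delta\,\mathbb E^*[J(h^{t+1})\mid h]-J(h)+Ce_1(h)/\kappa.$$
In the discounted average under $\mathbb Q$, the terms in $J$ telescope to $-(1-\delta)J(\emptyset)=0$. Let $n(h)=\bar{\mathbb P}(a_{1,t}\ne s^*(x_t)\mid h)$. Since $c$ is bounded away from zero outside the graph of $s^*$, (17) gives
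$$\langle n\rangle\le C\sqrt\chi. \tag{18}$$

*Step 4: Payoffs.* Take $h$ and $z$ as in Step 2. Since $s^*$ is injective, player 2 assigns probability at least $1-\kappa-e_1(h)-n(h)$ to the event $(x_t,a_{1,t})=(z,s^*(z))$. By finiteness, there is $\varepsilon_0>0$ such that he plays in $\mathrm{BR}(z)$ whenever this probability exceeds $1-\varepsilon_0$. By (17), (18), and Markov's inequality, the remaining histories have discounted $\mathbb Q$-probability at most $C(\kappa+\sqrt\chi)$.

Under $\mathbb Q$, the state $z=x_{t-1}$ has law $\pi$, and $x_t=z$ with probability at least $1-\kappa$. Period $0$ has weight $1-\delta\le\chi$. So by imitating the commitment type, the rational type earns at least $V^\circ-C(\kappa+\sqrt\chi)$.

**Part (2).** A common potential is given by $f=0$, $g=a_2$, and $c=k\mathbf 1\{a_1\ne x\}$. Since $\mathrm{BR}(x)=\{x\}$, we have $V^\circ=1/2$.

Fix an equilibrium. I construct a long sequence of actions, each optimal in state $0$, along which player 2 always chooses $a_2=0$.

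Put $\vartheta(x)=3-4x$, so that $u_2=-a_2\vartheta(x)$. Put $M_t=(1-\kappa)^t/(2\mu^*)$. Call a history $h$ of length $t$ *low* if
$$(1-\mu^*)\,\mathbb E^{\omega_R}\big[\vartheta(x_t)\mathbf 1\{h^t=h\}\big]>M_t\,\mu^*\,\mathbb Q(h).$$
The empty history is low, because $\mathbb E\,\vartheta(x_0)=1$ and $1-\mu^*>1/2$.

Suppose $h$ is low. Splitting both sides according to the next action shows that some action $a$ satisfies
$$(1-\mu^*)\,\mathbb E^{\omega_R}\big[\vartheta(x_t)\mathbf 1\{h^{t+1}=ha\}\big]>M_t\,\mu^*\,\mathbb Q(ha)\ge0.$$
Since $\vartheta(1)<0$, the rational type reaches $h$ and plays $a$ in state $0$ with positive probability. So $a$ attains the maximum in the equation for $\hat W(h,0)$ in the proof of Lemma 1. Given all events through period $t$, the expectation of $\vartheta(x_{t+1})$ is $(1-\kappa)\vartheta(x_t)+\kappa\ge(1-\kappa)\vartheta(x_t)$. Hence $ha$ is low as well. This produces an infinite path of low histories $h^0,h^1,\dots$.

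Let $n$ be the first period with $M_n<1$. Since $\vartheta\ge-1$, a low history of length $t<n$ has $\bar{\mathbb E}[\vartheta(x_t)\mid h^t]>0$. Player 2 therefore chooses $a_2=0$ there.

Put $\varsigma=k/(1-\delta+\delta\kappa)$, so that $\varsigma=k+\delta(1-\kappa)\varsigma$. Stage payoffs differ across states by at most $k$, and
$$W(h,1)-W(h,0)=(1-\kappa)\big(\hat W(h,1)-\hat W(h,0)\big).$$
So value iteration gives $|\hat W(h,1)-\hat W(h,0)|\le\varsigma$ for all $h$. Along the path, for $t<n$,
$$\hat W(h^t,0)\le\delta\,W(h^{t+1},0)\le\delta\,\hat W(h^{t+1},0)+\delta\kappa\varsigma/2.$$
Since $(1-\delta)\hat W\le1$, iterating gives $(1-\delta)\hat W(\emptyset,0)\le\delta^n+\delta\kappa\varsigma/2$. The state $x_0$ is uniform, so
$$U\le\delta^n+(\delta\kappa+1-\delta)\,\varsigma/2=\delta^n+k/2.$$

It remains to bound $n$. For $\kappa\le1/2$ we have $-\log(1-\kappa)\le2\kappa$, so $M_n<1$ implies $n>(L-\log2)/(2\kappa)$. Since $L\ge\log4$, we have $L-\log2\ge(1+L)/4$. Thus $\delta^n\le e^{-(1-\delta)n}\le e^{-\chi/8}$. $\blacksquare$

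## References

Derman, C., and R. Strauch (1966). "A Note on Memoryless Rules for Controlling Sequential Control Processes." *Annals of Mathematical Statistics* 37.

Ely, J. (2017). "Beeps." *American Economic Review* 107.

Escobar, J., and J. Toikka (2013). "Efficiency in Games with Markovian Private Information." *Econometrica* 81.

Fudenberg, D., and D. Levine (1992). "Maintaining a Reputation when Strategies are Imperfectly Observed." *Review of Economic Studies* 59.

Goldman, A., and A. Tucker (1956). "Theory of Linear Programming." In *Linear Inequalities and Related Systems*. Princeton University Press.

Gossner, O. (2011). "Simple Bounds on the Value of a Reputation." *Econometrica* 79.

Hörner, J., S. Takahashi, and N. Vieille (2015). "Truthful Equilibria in Dynamic Bayesian Games." *Econometrica* 83.

Jain, A. (2026). "Dynamic Cheap Talk without Feedback." arXiv:2604.26443.

Kamenica, E., and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101.

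Keilson, J., and A. Kester (1977). "Monotone Matrices and Monotone Markov Processes." *Stochastic Processes and their Applications* 5.

Lin, X., and C. Liu (2024). "Credible Persuasion." *Journal of Political Economy* 132.

Luo, D., and A. Wolitzky (2025). "Marginal Reputation." *Econometrica* 93, 2007–2042. Results are numbered here as in the arXiv version.

Mathewson, K. (2026). "Extending Marginal Reputation to Persistent Markovian States." Online manuscript, cited from memory.

Pei, H. (2020). "Reputation Effects under Interdependent Values." *Econometrica* 88.

Renault, J., E. Solan, and N. Vieille (2013). "Dynamic Sender–Receiver Games." *Journal of Economic Theory* 148.

Renault, J., E. Solan, and N. Vieille (2017). "Optimal Dynamic Information Provision." *Games and Economic Behavior* 104.

Rochet, J.-C. (1987). "A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context." *Journal of Mathematical Economics* 16.

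Santambrogio, F. (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.
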